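# On How Often Hypocrisy Must Pay to Escape the Tragedy of the Commons

Claude

*Autonomous unpublished manuscript*

## Abstract

**Korman and Vacus showed that mild social pressure can turn a network of defectors into a network of cooperators, provided that one non-defecting neighbor always makes hypocrisy cheaper than defection. We ask how often it must do so. We let the cost of hypocrisy fluctuate independently across players and rounds, so that a player with one non-defecting neighbor turns hypocritical with probability $p$, and otherwise defects. We assume that two such neighbors always deter defection, and that $\Delta\ge3$ of them induce cooperation. The threshold for $\Delta$-regular networks is then**

$$p_\Delta=\frac{(\Delta-2)^{\Delta-2}}{(\Delta-2)^{\Delta-2}+(\Delta-1)^{\Delta-1}}\sim\frac1{e\Delta}.$$

**If $p>p_\Delta$, then on every connected $\Delta$-regular network, any fixed positive density of randomly placed non-defectors leads with high probability to full cooperation, in time linear in the diameter. If $p<p_\Delta$, there are arbitrarily large such networks on which every sufficiently small fixed density dies out with high probability. The case $p=p_\Delta$ is left open.**

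## Introduction

In large public goods systems, individuals gain almost nothing from their own restraint, and the shared resource tends to be depleted [1]. Korman and Vacus [2] identified a way out that needs only mild social pressure. Besides defecting and cooperating, a player may be *hypocritical*: it pays a small cost to look cooperative, and it pressures its neighbors as a cooperator would. Hypocrisy spreads first, and the pressure that it accumulates then makes real cooperation worthwhile.

The first stage rests on a strong premise: a single non-defecting neighbor must make hypocrisy strictly cheaper than defection, for every player in every round. Consider a resident with one neighbor who recycles. In some weeks, putting out a token bin is less trouble than facing that neighbor's disapproval. In other weeks it is not, and the resident goes back to open defection, which in turn relieves the neighbor. Hypocrisy can now recede as well as advance, so we ask:

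> *How often must hypocrisy pay off against a single critic for cooperation to emerge on every network?*

The question is already present in the original model. When hypocrisy and defection cost the same, the tie is broken by a fair coin, and the theorems of [2] do not apply.

Several related processes have been studied. If hypocrisy never pays against one critic but always pays against two, the non-defectors follow two-way bootstrap percolation [3]. In the threshold contact process [4], the randomness acts on players who have reached the threshold, whereas ours acts just below it. Eckles, Mossel, Rahimian and Sen [5] allow random adoption with one adopting neighbor. In their theorems, however, adoption is permanent, and the issue is the speed of spreading.

The closest work concerns Puha's *uniform model* [6], a continuous-time particle system on the infinite regular tree in which a site with two occupied neighbors cannot be vacated. Using reversibility and flows, Puha found its survival threshold for degree 3 and conjectured the general value, which Liggett [7] confirmed. Their critical birth rate equals $p_\Delta/(1-p_\Delta)$. Both this constant and the idea of analyzing a single cluster through reversibility are therefore due to them.

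Our contribution is to show that the same constant governs worst-case finite networks, which to our knowledge has no counterpart for the uniform model. Above the threshold, we prove spreading at linear speed on arbitrary networks of minimal degree $\Delta$. Below it, we prove extinction from a positive initial density, where clusters merge and reversibility is lost.

## Results

We first describe the model and its threshold. We then apply the result to the two original models of [2].

### The main model

Players occupy the $n$ vertices of a network $G$. In each round, all players simultaneously choose a cheapest behavior given their neighbors' previous behaviors, with ties broken uniformly at random. As in [2], a player with $k$ non-defecting neighbors pays

$$
\begin{cases}
1&\text{as a cooperator},\\
\rho_d\,k&\text{as a defector},\\
E_h+\rho_h\,k&\text{as a hypocrite},
\end{cases}
$$

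where $\rho_d,\rho_h>0$. Initially, each player is independently a non-defector with probability $\epsilon$.

Our only change is that the cost $E_h\in(0,1)$ is drawn independently for every player and round, from a fixed distribution. A constant $E_h$ gives the original model. We fix $\Delta\ge3$ and assume that, almost surely,

$$
\rho_d<1,\qquad E_h+2\rho_h<2\rho_d,\qquad E_h+\Delta\rho_h>1. \tag{1}
$$

Thus one critic never induces cooperation, two critics always deter defection, and $\Delta$ critics always induce cooperation. A player with exactly one critic becomes hypocritical with probability

$$
p=\mathbb P(E_h+\rho_h<\rho_d)+\tfrac12\,\mathbb P(E_h+\rho_h=\rho_d).
$$

The main theorem of [2] concerns $p=1$.

**Theorem 1.** *Assume (1), and let $p>p_\Delta$ and $0<\epsilon<1$. There are constants $c>1$ and $K$, depending only on $\Delta,p,\epsilon$, such that the following holds for every connected $\Delta$-regular network $G$ and every $s\ge0$. With probability at least $1-c^{-n}-e^{-s}$, all players cooperate in every round from $K(\operatorname{diam}(G)+s)$ onward.*

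A version for non-bipartite networks of minimal degree $\Delta$, with no bound on the maximal degree, is given in the Supplementary Information (SI, Theorem 7). The next theorem shows that $p_\Delta$ cannot be lowered.

**Theorem 2.** *Assume (1), and let $p<p_\Delta$. There are constants $\epsilon_0>0$ and $K$, depending only on $\Delta,p$, such that the following holds for $\epsilon\le\epsilon_0$ and all large $n$ with $\Delta n$ even. On a uniformly random $\Delta$-regular network, with probability at least $1-K\epsilon$, all players defect in every round from $K\log n$ onward. Moreover, this probability tends to $1$ along some sequence of connected $\Delta$-regular networks with $n\to\infty$.*

For example, $p_3=1/5$, $p_4=4/31$ and $p_{10}\approx0.0415$. Take the values $\Delta=10$, $\rho_d=0.22$ and $\rho_h=0.11$ used in the simulations of [2], and let $E_h$ be uniform on $[0.1,0.2]$. Hypocrisy then fails to pay against one critic nine times out of ten, and Theorem 1 still applies.

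A lone non-defector recruits $\Delta p$ neighbors on average and then relapses, so one might expect a threshold near $1/\Delta$. The true threshold is smaller by a factor tending to $e$, because recruits protect their recruiters. A cluster of non-defectors can erode only at its leaves. Hence a tree-shaped cluster performs a reversible walk on trees, in which a tree of size $j$ has weight $(p/(1-p))^j$. It tends to grow precisely when the number of trees of size $j$ outweighs this factor.

A cluster that closes a cycle becomes permanent, so cycles only help. This is the basis of Theorem 1. For Theorem 2, the danger is a cascade in which small clusters merge into larger and longer-lived ones. We show that joining a set of initial non-defectors costs a factor smaller than $1/(\Delta-1)$ per vertex of the connecting tree, however much time is allowed.

### The original models

Say that a model *escapes in degree $\Delta$* if, for every fixed $0<\epsilon<1$, the probability of reaching permanent full cooperation tends to $1$ as $n\to\infty$, uniformly over connected $\Delta$-regular networks.

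In the two-order model of [2], a player decides whether to contribute, at cost $\alpha_1$, and whether to punish, at cost $\alpha_2$. Each punishing neighbor charges it $\beta_1$ for not contributing and $\beta_2$ for not punishing. All four parameters are positive.

**Corollary 3.** *Let $\Delta\ge3$.*

- *If $E_h$ is constant, $\rho_d<1$ and $E_h+\Delta\rho_h>1$, then the main model escapes in degree $\Delta$ if and only if $E_h+\rho_h\le\rho_d$.*
- *If $\alpha_1<\Delta\beta_1$, then the two-order model escapes in degree $\Delta$ if and only if $\alpha_2\le\beta_2$.*

Sufficiency under the strict inequalities was proved in [2]. The corollary adds the cases of equality and the converses.

## Discussion

The route to cooperation through hypocrisy survives when players rarely yield to a single critic, as long as they reliably yield to two. In that regime, the worst regular networks are those with few short cycles, and the frequency they require is determined by counting subtrees.

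Two limitations remain. We do not settle the case $p=p_\Delta$. In addition, our fluctuations differ from the noise simulated in [2], which can create a non-defector with no critic and can break a cycle of non-defectors. Our theorems do not cover that noise.

## Methods

Networks are finite, simple and undirected. The initial configuration, the costs and the tie-breaking choices are independent. The initial split of non-defectors between hypocrites and cooperators is irrelevant. In the two-order model, each of the three non-defector behaviors has initial probability $\epsilon/3$. For random networks, probabilities include the choice of the network.

The proofs use a coupling of Luczak and Winkler [8], stated in the SI, and standard facts about random regular graphs [11], recalled where needed. They also use two inequalities.

- The BK inequality [9]: for independent bits, the probability that several increasing events have disjoint witnesses is at most the product of their probabilities.
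- The bounded differences inequality [10]: a function of $n$ independent variables, each affecting it by at most $L$, falls $x$ below its mean with probability at most $\exp(-2x^2/(nL^2))$.

No result relies on simulation.

---

# Supplementary Information

## A. Preliminaries

### A.1 Definitions

Let $V$ be the set of players, $N(v)$ the neighborhood of $v$, and $X_t$ the set of non-defectors in round $t$. The *coin* $\xi(v,t)\in\{0,1\}$ indicates whether $v$ would choose hypocrisy in round $t$ when facing exactly one critic. The coins are independent, with mean $p$. By (1),

$$
v\in X_t\iff |N(v)\cap X_{t-1}|+\xi(v,t)\ge2. \tag{2}
$$

If $X_t=\emptyset$, all players defect forever. If $X_t=V$ and all degrees are at least $\Delta$, all players cooperate from round $t+1$ onward. It therefore suffices to study (2).

The rule is increasing in the initial set and in the coins, so we may assume $0<p<1$. We write

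$$b=\Delta-1,\qquad \lambda=\frac p{1-p}.$$

Congruences are modulo 2. An unindexed $K$ denotes a constant that may change between occurrences.

### A.2 A result on random subtrees

Let $B$ be the infinite rooted tree in which the root $o$ has one child and every other vertex has $b$ children. The *depth* of a vertex is its distance from $o$. A *branch* is a finite, possibly empty, set $T\subseteq B\setminus\{o\}$ such that $T\cup\{o\}$ is connected.

**Theorem 4** (Luczak and Winkler [8, Theorem 4.1]). *There is a random sequence $\emptyset=U_0\subset U_1\subset\cdots$ in which $U_j$ is uniformly distributed over the branches of size $j$.*

Give each branch the weight $\pi(T)=\lambda^{|T|}$. The number of branches of size $j$ is the Fuss–Catalan number $\binom{bj}{j}/((b-1)j+1)$. Their total weight $w_j$ therefore satisfies

$$
\frac{w_{j+1}}{w_j}\longrightarrow \lambda\,\frac{b^b}{(b-1)^{b-1}}. \tag{3}
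$$

The limit is larger than $1$ if $p>p_\Delta$, and smaller than $1$ if $p<p_\Delta$. In the latter case, let $Z=\sum_jw_j<\infty$.

The *branch chain* $(T_t)$ evolves as follows. In round $t$, each vertex $v\ne o$ of depth $\equiv t$ is updated by rule (2), counting its neighbors in $T_{t-1}\cup\{o\}$. All other vertices keep their state.

An updated vertex with a child in the branch stays in it. An updated vertex whose parent is present, and which has no child present, is decided by its coin. The other updated vertices stay out. Hence a round resamples the branch from $\pi$, conditionally on the vertices of the other parity. The transition operators $\Pi_1$ and $\Pi_0$ of odd and even rounds are thus orthogonal projections of $\ell^2(\pi)$. Note that an even round never changes whether the branch is empty.

**Lemma 5.** *Let $\mathcal H$ be $\ell^2(\pi)$ if $p>p_\Delta$, and the orthogonal complement of the constants if $p<p_\Delta$. There is $\kappa\in(0,1)$ such that $\|\Pi_{1-i}f\|\le\kappa\|f\|$ whenever $i\in\{0,1\}$, $f\in\mathcal H$ and $\Pi_if=f$.*

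*Proof.* For a function $F$ on branches, put $F_j=(\mathbb E F(U_j)^2)^{1/2}$, so that $\|F\|^2=\sum_jw_jF_j^2$. Let $h=|f-\Pi_0f|+|f-\Pi_1f|$. Since $\Pi_if=f$, we have $\|h\|^2=\|f\|^2-\|\Pi_{1-i}f\|^2$. It suffices to show that $\|f\|\le K\|h\|$.

The branches $U_j$ and $U_{j+1}$ differ in one vertex, so one of $\Pi_0f$ and $\Pi_1f$ takes the same value on both. Therefore

$$|f(U_{j+1})-f(U_j)|\le h(U_j)+h(U_{j+1}).$$

We use the triangle inequality in two ways.

- If $p>p_\Delta$, take $F=f$. Then $F_j\to0$ because $w_j\to\infty$, and so $F_j\le2\sum_{k\ge j}h_k$.
- If $p<p_\Delta$, take $F=f-f(\emptyset)$. Then $\|f\|\le\|F\|$ and $F_j\le2\sum_{k\le j}h_k$.

In both cases, (3) provides $\theta<1$ such that

$$\sqrt{w_j}\,F_j\le K\sum_k\theta^{|j-k|}\sqrt{w_k}\,h_k.$$

Young's convolution inequality gives $\|F\|\le K\|h\|$. ∎

**Lemma 6.** *Start the branch chain from $T_0=\emptyset$.*

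- *If $p>p_\Delta$, then $\mathbb P(T_t=\emptyset)\le\kappa^t$ for all odd $t$.*
- *If $p<p_\Delta$, there is $\mu\in(0,1/b)$ such that $\mathbb P(v\in T_t)\le\mu^{\operatorname{depth}(v)}$ for all $v$ and $t$.*

*Proof.* In the first case, the probability equals $(\Pi_1\Pi_0\cdots\Pi_1\mathbf 1_\emptyset)(\emptyset)$, with $t$ factors. Since $\Pi_0\mathbf 1_\emptyset=\mathbf 1_\emptyset$ and $\pi(\emptyset)=1$, Lemma 5 bounds it by $\kappa^t$.

In the second case, monotonicity shows that $T_t$ is stochastically dominated by a branch $T$ with the stationary law $\pi/Z$. Given $v\in T$, the portions of $T$ starting at the $b$ children of $v$ are independent copies of $T$. Hence $\mathbb P(v\in T)=\mu^{\operatorname{depth}(v)}$, where $\mu=1-1/Z$. By (3), the mean size $\sum_{j\ge1}b^{j-1}\mu^j$ is finite, so $\mu<1/b$. ∎

## B. Proof of Theorem 1

Theorem 1 is the first item of the following statement.

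**Theorem 7.** *Assume (1), and let $p>p_\Delta$ and $0<\epsilon<1$. There are $K$, $c>1$ and $a>0$, depending only on $\Delta,p,\epsilon$, such that the following holds for every connected network $G$ with all degrees at least $\Delta$.*

- *If $G$ is $\Delta$-regular and $s\ge0$, then with probability at least $1-c^{-n}-e^{-s}$, all players cooperate from round $K(\operatorname{diam}(G)+s)$ onward.*
- *If $G$ is not bipartite, then with probability at least $1-Kn^{-a}$, all players cooperate from round $K(\operatorname{diam}(G)+\log n)$ onward.*

Let $Y^{u,s}$ be the process that starts from $\{u\}$ in round $s$ and follows (2), except that $u$ is added in every round $\equiv s$. It depends only on the coins after round $s$. By monotonicity, if $u\in X_r$ for all $r\equiv s$ with $s\le r\le t$, then $Y^{u,s}_t\subseteq X_t$. The same comparison holds with another process $Y^{u',s'}$ in place of $X$.

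We first show that no network is worse than the tree.

**Lemma 8.** *If $v\in N(u)$ and $t$ is odd, then $\mathbb P(v\notin Y_t^{u,0})\le\kappa^t$.*

*Proof.* Write $Y=Y^{u,0}$. Define $\phi:B\to G$ by sending $o$ to $u$ and its child to $v$. For each $w\neq o$, send the children of $w$ to $b$ distinct neighbors of $\phi(w)$, avoiding the image of the parent of $w$. Then $\phi$ is injective on every neighborhood.

We couple a branch chain, started from $\emptyset$, with $Y$. Let $L_0=\{o\}$. For $t\ge1$, let $L_t$ consist of the vertices of depth $\equiv t$ whose parent is in $T_{t-1}\cup\{o\}$, together with $o$ if $t$ is even. Only coins of vertices in $L_t$ matter in round $t$. Let $\sigma\le\infty$ be the first $t$ for which $\phi$ is not injective on $L_t$.

In rounds $t<\sigma$, a vertex $w$ uses the coin $\xi(\phi(w),t)$. From round $\sigma$ onward, the chain uses fresh coins. Since $L_t$ is determined before round $t$, the chain has the correct law. By induction, for $t<\sigma$, the vertices of $T_t\cup\{o\}$ of depth $\equiv t$ are mapped into $Y_t$.

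Suppose that $\sigma<\infty$, and take distinct $w,w'\in L_\sigma$ with the same image. Let $W$ be the union of the paths from $o$ to $w$ and to $w'$. Every $x\in W$ has one of two properties:

- $x$ has even depth and $\phi(x)=u$, or
- $\phi(x)$ has two distinct neighbors among the images of vertices of $W$ of the opposite parity.

This is clear for $o$ and for vertices with two neighbors in $W$. If one of $w,w'$ is $o$, both have the first property. Otherwise, their parents are distinct, because siblings have distinct images. These parents lie in $L_{\sigma-1}$, so their images are distinct too, which gives the second property.

The vertices of $W$ of depth $\equiv\sigma-1$ lie in $T_{\sigma-1}\cup\{o\}$, so their images lie in $Y_{\sigma-1}$. By the two properties and induction, for every $t\ge\sigma-1$ the set $Y_t$ contains the images of all vertices of $W$ of depth $\equiv t$. In particular, $v\in Y_t$ for all odd $t\ge\sigma$.

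Thus, for odd $t$, the event $v\notin Y_t$ implies $t<\sigma$ and $T_t=\emptyset$. Lemma 6 gives the bound. ∎

**Lemma 9.** *Let $M=\kappa^{-3/2}/(1-\kappa)$. If there is a walk of length $\ell$ from $u$ to $v$, and $t\ge0$ satisfies $t\equiv\ell$, then*

$$\mathbb P(v\notin Y_t^{u,0})\le M^\ell\kappa^{t/2}.$$

*Proof.* We use induction on $\ell$. For $\ell=0$ the probability is zero. Otherwise, let $u'$ be the second vertex of the walk. Let $r$ be the last odd round up to $t$ in which $u'\notin Y_r^{u,0}$, with $r=-1$ if there is none.

If $r+2\le t$, then $Y_t^{u',r+2}\subseteq Y_t^{u,0}$. For each fixed $r$, the process $Y^{u',r+2}$ is independent of the first $r$ rounds. By Lemma 8 and the induction hypothesis, each value of $r$ therefore contributes at most

$$\kappa^r\cdot M^{\ell-1}\kappa^{(t-r-2)/2}.$$

This bound also holds when $r=-1$ or $r+2>t$, since the corresponding factor is then at least $1$. Summing over odd $r\ge-1$ gives $M^\ell\kappa^{t/2}$. ∎

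It remains to find a *steady* player, meaning one that belongs to $X_t$ for all even $t$. For $m\ge1$, an *$m$-thread* is a non-backtracking walk $(u_{-2m},\dots,u_{2m})$, and $u_0$ is its *center*. The thread is *seeded* if its even-indexed vertices lie in $X_0$. This has probability at least $\epsilon^{2m+1}$.

**Lemma 10.** *Given $X_0$, the center of any seeded $m$-thread is steady with probability at least $1-\kappa^{2m}/(1-\kappa)$.*

*Proof.* By (2), $u_i\in X_t$ whenever $i\equiv t$ and $|i|\le2m-t$. So up to round $2m$, the player $u_0$ is a non-defector in even rounds and $u_1$ is a non-defector in odd rounds.

By induction, this continues forever provided that $u_1\in Y_t^{u_0,0}$ for all odd $t>2m$, and $u_0\in Y_t^{u_1,1}$ for all even $t>2m$. By Lemma 8, these conditions fail with probability at most $\sum_{t>2m}\kappa^{t-1}$. ∎

*Proof of Theorem 7.* We treat the two families of networks in turn.

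**Regular networks.** Choose constants $m$, $k$, $\ell=k(4m+2)$ and an even $t_0$, in this order, so that each of

$$\frac{\kappa^{2m}}{1-\kappa},\qquad(1-\epsilon^{2m+1})^k,\qquad M^\ell\kappa^{t_0/2}$$

is at most $0.01$. If $n$ is large, every player $v$ is the endpoint of a path of length $\ell$. This path contains $k$ disjoint $m$-threads whose centers are at even distance from $v$ along it. Lemmas 9 and 10 give $\mathbb P(v\notin X_{t_0})\le0.03$.

Changing one player's initial state and coins changes $|X_{t_0}|$ by at most $\Delta^{t_0+1}$. By the bounded differences inequality, $|X_{t_0}|\ge3n/4$ with probability at least $1-c^{-n}$, for some $c>1$. In that case, $X_{t_0}$ spans at least $\Delta(|X_{t_0}|-n/2)\ge|X_{t_0}|$ edges, so it contains a cycle. By (2), the players on this cycle never defect again.

Let $u$ be one of them. For $t>t_0$, the set $X_t$ contains both $Y_t^{u,t_0}$ and $Y_t^{u,t_0+1}$. For each player, one of these two processes has the parity required by Lemma 9 along a shortest path from $u$. Hence

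$$\mathbb P(X_t\ne V)\le c^{-n}+nM^{\operatorname{diam}(G)}\kappa^{(t-t_0-1)/2}.$$

Since $n\le\Delta^{\operatorname{diam}(G)+1}$, the first item follows for large $n$. For the finitely many remaining values of $n$, we use $\mathbb P(X_0=V)=\epsilon^n$ and take $c$ closer to $1$.

**Non-bipartite networks.** Take a maximal family of $m$-threads whose sets of even-indexed vertices are pairwise disjoint, and let $R$ be the union of these sets. Then $G-R$ contains no $m$-thread, so it is a forest whose paths have at most $4m$ vertices. At least $(n-|R|)/(4m)$ of its vertices therefore have degree at most $1$ in it.

Each of these vertices has two neighbors in $R$. Regard it as an edge between two such neighbors, in a multigraph on $R$. A cycle of this multigraph would give a cycle of $G$ that alternates between $R$ and its complement. Winding around it would give an $m$-thread whose even-indexed vertices avoid $R$, contrary to maximality. Thus $(n-|R|)/(4m)\le|R|$, and the family has at least $|R|/(2m+1)\ge n/(15m^2)$ threads.

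Take $m=\lceil\log n/(8\log(1/\epsilon))\rceil$. The probability that no thread of the family is seeded is at most $\exp(-\epsilon^3n^{3/4}/(15m^2))$. Otherwise, let $u$ be the center of the first seeded thread. This choice is independent of the coins. By Lemma 10, $u$ exists and is steady with probability at least $1-Kn^{-a}$, for some $0<a\le1$.

Since $G$ is not bipartite, some edge has both ends at the same distance from $u$. Hence $u$ is joined to every player by walks of both parities, of length at most $3\operatorname{diam}(G)+1$. Lemma 9 gives

$$\mathbb P(X_t\ne V)\le Kn^{-a}+nM^{3\operatorname{diam}(G)+1}\kappa^{t/2},$$

which proves the second item. ∎

## C. Proof of Theorem 2

We derive Theorem 2 from a bound that holds on every regular network.

**Theorem 11.** *Let $p<p_\Delta$. There are $K,\gamma,\epsilon_0>0$ and $\nu\in(0,1/b)$, depending only on $\Delta,p$, such that for every $\Delta$-regular network $G$, every $\epsilon\le\epsilon_0$ and every $t\ge0$, the process (2) satisfies*

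$$\mathbb P(X_t\ne\emptyset)\le K\epsilon\Big(ne^{-\gamma t}+\sum_{C\text{ a cycle of }G}\nu^{|C|}\Big).$$

We first work on the infinite $\Delta$-regular tree $\mathbb T$, whose two color classes we call even and odd. For a finite set $A$ of even vertices, let $X^A$ be the process (2) started from $A$. The vertices of $X^A_t$ have the parity of $t$.

For a finite set $\Lambda$ of *pins*, the *pinned process* $S$ starts from $S_0=\Lambda$. In round $t$, the unpinned vertices of the parity of $t$ are updated by (2), and all others keep their state. If $A\subseteq\Lambda$, then $X^A_t\subseteq S_t$. With a single pin, $S$ consists of the pin and $\Delta$ independent branch chains, delayed by one round if the pin is odd.

**Lemma 12.** *There are $K_1\ge1$ and $\kappa_1\in(0,1)$ such that $\mathbb P(X^A_t\ne\emptyset)\le K_1^{|Q|}\kappa_1^t$ whenever $A$ is contained in a finite subtree $Q$.*

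*Proof.* Pick $o\in A$, pin only $o$, and start from $Q$. The resulting process contains $X^A$. It is a $\Delta$-tuple of branch chains, with operators $\bar\Pi_i=\Pi_i^{\otimes\Delta}$ and stationary law $\bar\pi=(\pi/Z)^{\otimes\Delta}$. If all branches are empty after an odd round, then $X^A$ has died out.

Let $D$ be multiplication by the indicator that some branch is nonempty. It commutes with $\bar\Pi_0$, so $J=D\bar\Pi_0$ is an orthogonal projection of $\ell^2(\bar\pi)$.

By Lemma 5, the self-adjoint operator $\Pi_0\Pi_1\Pi_0$, which fixes constants, has norm at most $\kappa^2$ on functions of mean zero. The same then holds for its tensor power. For $f$ in the range of $J$, we get

$$
\|\bar\Pi_1f\|^2\le\kappa^2\|f\|^2+(1-\kappa^2)\,\bar\pi(f)^2\le\big(1-(1-\kappa^2)Z^{-\Delta}\big)\|f\|^2.
$$

The last step is Cauchy–Schwarz, since $f$ vanishes on a state of mass $Z^{-\Delta}$. Thus $\theta=\|\bar\Pi_1J\|<1$, and

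$$\mathbb P(X^A_{2j}\ne\emptyset)\le\big((\bar\Pi_1J)^j\mathbf 1\big)(Q)\le\theta^j\,\bar\pi(Q)^{-1/2}.$$

Since $\bar\pi(Q)=\lambda^{|Q|-1}Z^{-\Delta}$, the lemma follows. ∎

**Lemma 13.** *Suppose that there are two pins, with $\ell\ge1$ vertices strictly between them. Let $\tau$ be the first round in which all these vertices lie in $S$. Then $\mathbb P(\tau=s)\le\ell\mu^{\ell-1}$ for every integer $s\ge1$.*

*Proof.* Let $S'$ and $S''$ be the two single-pin processes, run with the same coins as $S$. Each is always a subtree containing its pin. Suppose that, after round $r-1$, they are at distance at least $2$ and $S$ is their union. This holds initially.

If a vertex updated in round $r$ has neighbors in both, then it is the only missing vertex of the path between the pins, and $\tau=r$. Otherwise, $S_r=S'_r\cup S''_r$. The distance then remains at least $2$, since newly added vertices all have the same parity.

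Hence $\tau=s$ implies that, for some $0\le i<\ell$, the set $S'_{s-1}$ reaches $i$ steps along the path and $S''_{s-1}$ reaches $\ell-1-i$ steps from the other end. The first event is witnessed by the successful coins $\xi(v,r)$ with $v\in S'_r$ and $r<s$, and likewise for the second. These witnesses are disjoint. By the BK inequality and Lemma 6, each $i$ contributes at most $\mu^{\ell-1}$. ∎

The *history* of a process $X$ is the graph whose nodes are the pairs $(v,t)$ with $v\in X_t$. Two nodes $(v,t)$ and $(w,t+1)$ are joined if $v$ and $w$ are neighbors, and the former is then a *predecessor* of the latter. A set of nodes *visits* $v$ if it contains some $(v,t)$.

For nonempty $A$ and $x,y\in\mathbb T$, let $\mathcal E(A,x,y)$ be the event that the history of $X^A$ is connected and visits both $x$ and $y$. The next lemma controls cascades of mergers.

**Lemma 14.** *There are $K_2\ge1$ and $\mu_1<1/b$ such that*

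$$\mathbb P(\mathcal E(A,x,y))\le K_2^{|A|}\mu_1^{|Q|},$$

*where $Q$ is the smallest subtree containing $A\cup\{x,y\}$.*

*Proof.* Write $\mathcal E=\mathcal E(A,x,y)$. Pin the set $\Lambda$ consisting of $A$, $x$, $y$ and all vertices of degree at least $3$ in $Q$. Every leaf of $Q$ lies in $A\cup\{x,y\}$, so $|\Lambda|\le2(|A|+2)\le6|A|$.

The components of $Q\setminus\Lambda$ are $m<|\Lambda|$ paths, which we call *gaps*. Let $\ell_j$ be the number of vertices in gap $j$, and let $\tau_j\le\infty$ be the first round in which this gap lies in $S$. Different gaps lie in different components of $\mathbb T\setminus\Lambda$, each adjacent to exactly two pins. So the $\tau_j$ are independent, and Lemma 13 gives

$$\mathbb E\,\tau_j^{-2}\le2\ell_j\mu^{\ell_j-1}. \tag{4}$$

**Claim 15.** *For every set $F$ of $i\ge1$ gaps and every round $s$,*

$$\mathbb P(\mathcal E\text{ holds and }\tau_j>s\text{ for all }j\in F)\le K_1^{|Q|}\kappa_1^{si/3}.$$

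*Proof of Claim 15.* Deleting the gaps of $F$ cuts $Q$ into $i+1$ subtrees, which we call *parts*. The parts themselves form a tree, whose edges are the gaps of $F$. At least $(i+3)/2$ parts have degree at most $2$ in this tree. A part that avoids $A\cup\{x,y\}$ contains a branching vertex of $Q$ and no leaf of $Q$, so it has degree at least $3$. Hence at least $\max\{1,(i-1)/2\}\ge i/3$ parts meet $A$.

Suppose that a vertex is joined to a pin by a path in $S_{r-1}$, and is not updated in round $r$. Then the path also lies in $S_r$, because its inner vertices have two neighbors on it. By induction, for each part $Q'$, every vertex of $X_{r-1}^{A\cap Q'}\cup X_r^{A\cap Q'}$ is joined within $S_r$ to a pin of $Q'$.

Now assume the event in the claim. For $r\le s$, no component of $S_r$ contains pins of two parts. So the processes $X^{A\cap Q'}$ are disjoint up to round $s$, and none of them visits a pin of another part by then. Moreover, no vertex has neighbors in two of them in round $r-1$, since that vertex would belong to $S_r$ and would join two parts. Up to round $s$, the history of $X^A$ is therefore the disjoint union of their histories, with no edges between them.

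Suppose that $A\cap Q'\ne\emptyset$ but $X_s^{A\cap Q'}=\emptyset$. The history of $X^{A\cap Q'}$ is then a union of components of the history of $X^A$, and hence is all of it. This forces $A\cup\{x,y\}\subseteq Q'$, contradicting the minimality of $Q$.

Thus the events $X_s^{A\cap Q'}\ne\emptyset$ occur for all parts that meet $A$, and they have disjoint witnesses. The BK inequality and Lemma 12 prove the claim. ∎

Choose $L\ge1$ with $2K_1\kappa_1^{L/3}\le\mu$. Apply the claim with $s=\lceil L|Q|/i\rceil$ to each of the at most $2^{|Q|}$ sets $F$. Outside an event of probability $\mu^{|Q|}$, the event $\mathcal E$ implies that the $i$-th largest of the $\tau_j$ is at most $2L|Q|/i$, for every $i\le m$. In that case, for any $\delta>0$,

$$\prod_j\tau_j\le\frac{(2L|Q|)^m}{m!}\le(2L/\delta)^me^{\delta|Q|}.$$

By (4) and Markov's inequality applied to $\prod_j\tau_j^{-2}$, this has probability at most

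$$(2L/\delta)^{2m}e^{2\delta|Q|}\prod_j2\ell_j\mu^{\ell_j-1}\le K^{|A|}(\mu e^{3\delta})^{|Q|},$$

where $K$ depends on $\delta$. Here we used $\ell_j\le e^{\delta\ell_j}/\delta$, $\sum_j\ell_j=|Q|-|\Lambda|$ and $m<|\Lambda|\le6|A|$. Choosing $\delta$ so that $\mu_1=\mu e^{3\delta}<1/b$ proves Lemma 14. ∎

**Lemma 16.** *There are $K_3,\gamma,\epsilon_0>0$ and $\nu_1<1/b$ such that, for all $\epsilon\le\epsilon_0$, $x,y\in\mathbb T$ and $t\ge0$,*

$$\sum_{A\ne\emptyset}\epsilon^{|A|}\,\mathbb P\big(\mathcal E(A,x,y)\text{ and }X_t^A\ne\emptyset\big)\le K_3\,\epsilon\,\nu_1^{\operatorname{dist}(x,y)}e^{-\gamma t}.$$

*Proof.* Take a weighted geometric mean of the bounds in Lemmas 12 and 14, with a small weight on the former. The probability in the sum is then at most $K_2^{|A|}\mu_2^{|Q|}e^{-\gamma t}$, for some $\mu_2<1/b$ and $\gamma>0$. Put $\eta=K_2\epsilon$.

The tree $Q$ consists of the path from $x$ to $y$, which has $\ell=\operatorname{dist}(x,y)+1$ vertices, and of finite trees hanging from this path. Regard the vertices of $A$ as marked. Every childless vertex of a hanging tree is marked. Give weight $\mu_2$ to each vertex and a further factor $\eta$ to each mark.

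Ignoring the parity restriction on marks, the total weight $z_k$ of nonempty hanging trees in a given direction, with at most $k$ levels, satisfies

$$z_0=0,\qquad z_{k+1}=\mu_2\big((1+\eta)(1+z_k)^b-1\big).$$

Since $b\mu_2<1$, induction gives $z_k\le z:=\eta/(1-b\mu_2)$ for all $k$, provided that $\eta$ is small. Therefore

$$\sum_{A\ne\emptyset}\eta^{|A|}\mu_2^{|Q|}\le\mu_2^\ell\big((1+\eta)^\ell(1+z)^{\Delta\ell}-1\big)\le K\eta\,\ell\,(\mu_2e^{K\eta})^\ell.$$

It remains to fix $\nu_1\in(\mu_2,1/b)$ and take $\epsilon_0$ small. ∎

We now return to $G$. The bound in Theorem 11 is additive over components, so we may assume that $G$ is connected. Let $\phi:\mathbb T\to G$ be its universal covering map. The *image* of a node $(v,t)\in\mathbb T\times\{0,1,\dots\}$ is $(\phi(v),t)$, and nodes are joined as in a history.

A *certificate* is a finite, nonempty, connected set of such nodes, with distinct images, in which every node $(v,t)$ satisfies the following.

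- If $t=0$, then $\phi(v)\in X_0$.
- If $t\ge1$, then its number of predecessors in the set, plus $\xi(\phi(v),t)$, is at least $2$.

**Lemma 17.** *For $\epsilon\le\epsilon_0$, the probability that some certificate visits $x$ and $y$, and has a node in round $t$, is at most $2K_3\epsilon\,\nu_1^{\operatorname{dist}(x,y)}e^{-\gamma t}$.*

*Proof.* The vertices that a certificate occupies in round $0$ form a nonempty set $A$, on which $\phi$ is injective. By connectedness, $A$ lies in one color class. At the cost of a factor $2$, we take it to be the even one. Fix $A$. The event $\phi(A)\subseteq X_0$ has probability $\epsilon^{|A|}$ and is independent of the coins.

The remaining requirement is a union of events of the form "all coins in $W$ equal $1$", where each $W$ is a finite set of nodes with distinct images. We claim that its probability does not decrease if all nodes are given independent coins. This is the replacement argument of [12].

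It suffices to treat finite unions, and to replace the shared coin of one image at a time. Condition on all other coins. If the outcome is still undecided, then before the replacement the event has probability $p$. Each $W$ contains at most one node with this image, so after the replacement the event requires just one success among a nonempty set of independent coins. This has probability at least $p$.

With independent coins, a certificate lies in the history of $X^A$ and connects all its nodes of round $0$. Every later node of this history has a predecessor, so the history is connected. Thus $\mathcal E(A,x,y)$ holds and $X_t^A\ne\emptyset$. Summing over $A$ with Lemma 16 gives the bound. ∎

*Proof of Theorem 11.* Consider the history of $X$ on $G$, up to round $t$. Say that a connected subgraph of it *lifts* if it is the isomorphic image of a connected graph of nodes over $\mathbb T$. Deck transformations of $\phi$ act transitively on each fiber and preserve certificates. So a lift can be chosen through any preimage of any one of its nodes.

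Start with all nodes of the history and no edges, and add the edges one at a time, in order of rounds. Joining two different components that lift gives a component that lifts. There are two cases.

**All components lift throughout.** If $v\in X_t$, then the final component of $(v,t)$ lifts to a certificate through a preimage of $v$ fixed in advance. By Lemma 17 with $x=y$, this case contributes at most $2K_3\epsilon ne^{-\gamma t}$ to $\mathbb P(X_t\ne\emptyset)$.

**Some edge creates a component that does not lift.** Let the first such edge join $(v,r-1)$ to $(w,r)$. Just before it is added, both ends lie in one component, which lifts. Let $(\tilde v,r-1)$ and $(\tilde w,r)$ be their lifts. The vertices $\tilde v$ and $\tilde w$ are not adjacent, so $\tilde v$ has a neighbor $w'\ne\tilde w$ with $\phi(w')=w$.

Delete from the lift all nodes of round $r$ that have only one edge. What remains is a certificate. Indeed, it is still connected, its nodes of round $r$ have at least two predecessors, and its earlier nodes have lifts of all their predecessors in the history.

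The vertices visited by this certificate form a subtree that contains a neighbor of $\tilde w$ and a neighbor of $w'$. So it visits all inner vertices of the path between $\tilde w$ and $w'$. A shortest nontrivial subpath whose ends have the same image projects onto a cycle $C$ of $G$. Hence, for some vertex $u$ of $C$, the certificate visits both ends of a lift of the path $C-u$. These ends are at distance $|C|-2$.

After a deck transformation, this lift is one fixed in advance for the pair $(C,u)$. By Lemma 17 with $t=0$, the second case has probability at most

$$2K_3\epsilon\sum_C|C|\,\nu_1^{|C|-2}.$$

Any $\nu\in(\nu_1,1/b)$ now gives the theorem. ∎

*Proof of Theorem 2.* Take $t=\lceil2\gamma^{-1}\log n\rceil$ in Theorem 11, and let $N_\ell$ be the number of cycles of length $\ell$. It remains to bound $\sum_\ell N_\ell\nu^\ell$. In the configuration model, for $3\le\ell\le n$,

$$\mathbb E N_\ell=\frac{b^\ell}{2\ell}\prod_{i=0}^{\ell-1}\frac{\Delta(n-i)}{\Delta n-1-2i}\le b^\ell,$$

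because the factor with $i=0$ is at most $2$ and the others are at most $1$. For large $n$, the model gives a simple graph with probability bounded away from zero [11]. Hence $\mathbb EN_\ell\le Kb^\ell$ in the uniformly random network. Since $b\nu<1$, the first assertion follows.

For the second assertion, we use two more facts from [11]. The random network is connected with probability tending to $1$. Also, any finitely many of the $N_\ell$ converge jointly to independent Poisson variables with means $b^\ell/(2\ell)$.

Fix $\delta>0$, and choose $\ell_0$ with $\sum_{\ell>\ell_0}(b\nu)^\ell\le\delta$. For $\ell_1>\ell_0$, consider the event that $N_\ell=0$ for all $\ell\le\ell_0$ and that $\sum_{\ell_0<\ell\le\ell_1}N_\ell\nu^\ell\le\delta$. By the Poisson limit and Markov's inequality, its limiting probability is at least some $q>0$ that does not depend on $\ell_1$.

Now choose $\ell_1$ so large that $\sum_{\ell>\ell_1}N_\ell\nu^\ell>\delta$ has probability below $q/2$, uniformly in large $n$. Then for all large $n$ with $\Delta n$ even, some connected $\Delta$-regular network satisfies $\sum_\ell N_\ell\nu^\ell\le2\delta$. Letting $\delta\to0$ gives the required sequence. ∎

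## D. Proof of Corollary 3

Consider first the main model. If $E_h+\rho_h\le\rho_d$, then (1) holds and $p\in\{1/2,1\}$. Since $p_\Delta\le1/5$, Theorem 1 applies.

If $E_h+\rho_h>\rho_d$, then a player with at most one critic defects. So $X_t$ is contained in the process (2) with $p=0$. Section C shows that, for small $\epsilon$, this process dies out with probability tending to $1$ on a sequence of connected $\Delta$-regular networks.

In the two-order model, the cost is a sum of two terms, one depending only on whether the player contributes and the other only on whether it punishes. A player with $k$ punishing neighbors therefore decides whether to punish by comparing $\alpha_2$ with $k\beta_2$, using a fair coin in case of equality. Initially, the players punish independently with probability $2\epsilon/3$.

If $\alpha_2\le\beta_2$, the set of punishers follows (2) with $p\in\{1/2,1\}$. By Section B, it becomes $V$ with probability at least $1-c^{-n}$. From the next round onward everyone also contributes, because $\alpha_1<\Delta\beta_1$.

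If $\alpha_2>\beta_2$, the set of punishers is contained in the process (2) with $p=0$, and escape fails as before. ∎
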